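# A Nearly Tight Integrality Gap for Line Restoration with Idle Capacity in Connected Working Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the integrated version of the single facility line restoration problem, rerouted traffic may use the idle capacity of working links as well as newly installed facilities. Suppose that the protected edges connect all the nodes and that each has at most $W$ working links. We prove that the linear program given by the strengthened cutset capacity constraints has integrality gap $O(W\log^2 2W)$, regardless of the network size, the facility capacity and the costs. The gap can be $W/4$ even after adding every inequality that is valid for a single cutset. For fixed $W$, a randomized algorithm attains the upper bound in expected polynomial time.

The main tool is a rounding theorem for cuts in arbitrary undirected graphs, whose loss does not depend on the number of nodes. It shows that covering any family of cuts within a factor $\alpha$ of the minimum cut of a connected graph has integrality gap $O(\alpha\log^2 2\alpha)$. This is optimal up to the squared logarithm. It also gives an $O(k\log^2 2k)$-approximation for the bulk-robust spanning tree problem with at most $k$ edges per failure scenario, in expected time $2^{O(k)}$ times a polynomial.

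## 1. Motivation

Carriers buy transmission capacity in large modules, and working traffic rarely fills them. A restoration plan that uses the leftover capacity needs fewer spare facilities, but it is harder to optimize. Balakrishnan, Magnanti, Sokol, and Wang [3] documented this difficulty on networks with up to about fifty nodes. When the idle capacity was unavailable, their linear programming bounds were almost exact. When it was available, the gap rose to about 10%. Inequalities derived from cutsets then brought the average gap below 1%.

Does the strength of these inequalities persist as networks grow? Facet proofs do not answer this question, and neither do the two standard rounding methods. Uncrossing needs a supermodularity property that is lost when residual requirements are rounded up to whole facilities. Independent randomized rounding loses a factor that grows with the number of nodes.

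We answer the question for networks whose protected edges connect all the nodes. Our contributions are:

(i) a decomposition of small cuts into pieces with short descriptions (Theorem 6.1);

(ii) a rounding theorem for cuts that is independent of the size of the graph (Theorem 6.2); and

(iii) upper and lower bounds on the worst-case gap of the strengthened cutset formulation that agree up to a squared logarithm (Theorem 6.4 and Proposition 4.1).

The worst-case gap is governed by the largest number of working links on an edge. In the random test problems for the integrated system in [3], that number is at most nine.

Section 2 reviews earlier work and Section 3 states the model. Section 4 gives lower bounds, and Section 5 describes a preprocessing step. Section 6 contains the main results, which Section 7 turns into algorithms. Section 8 lists open questions. The two long proofs are in Appendix A.

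## 2. Introduction and literature review

### 2.1. Terminology

Let $G=(N,E)$ be an undirected graph with $n$ nodes; parallel edges are allowed. A *cut* is a nonempty proper subset $S$ of $N$. Its *cutset* $\delta(S)$ consists of the edges with exactly one end in $S$. For another edge set or multiset $A$ we write $\delta_A(S)$. We use $x(F)=\sum_{e\in F}x_e$, and $\mathbf 1_F$ is the incidence vector of $F$. The symbol $\log$ denotes the base 2 logarithm.

A *reference weighting* $w$ assigns nonnegative weights to node pairs so that the total weight $w(S)$ across every cut $S$ is at least 1. The *integrality gap* of a relaxation is the ratio of the integer optimum to the value of the relaxation.

### 2.2. Problem description

Each edge $e$ of a *protected* set $\bar E\subseteq E$ carries a positive integer working flow $d_e$. If $e$ fails, this flow must be sent between the ends of $e$ through the other edges, possibly on several routes. A spare facility has capacity $b$ and costs $c_e\ge0$ on edge $e$. Edge $e$ also offers idle capacity $\beta_e\ge0$ at no cost. We seek the cheapest installation of facilities that restores every single failure.

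Following [3], we consider two systems.

- In the *integrated system*, $\beta_e=b\lceil d_e/b\rceil-d_e$ on protected edges. Unprotected edges may have any idle capacity.
- In the *distinct system*, $\beta=0$.

Let $W=\max_{e\in\bar E}\lceil d_e/b\rceil$ be the largest number of working links on a protected edge. Throughout, we assume that the instance is feasible and that **the graph $(N,\bar E)$ is connected**. This holds, for example, when every edge of a connected network is protected.

### 2.3. Previous contributions

Sakauchi, Nishimura, and Hasegawa [20] introduced the cutset formulation of line restoration. Balakrishnan et al. [3] strengthened it and developed several classes of facets. Magnanti and Wang [16] and Bienstock and Muratore [5] studied the integer hull associated with one cutset. Chekuri, Gupta, Kumar, Naor, and Raz [8] obtained constant ratios for related restoration models without idle capacity, using Jain's rounding theorem [12].

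Chakrabarty, Chekuri, Khanna, and Korula [6] used Karger's sampling method [13] to approximate capacitated network design within $O(\gamma\log n)$ when all pairwise requirements agree up to a factor $\gamma$. This method covers an arbitrary family of cuts within a factor $\alpha$ of the minimum at a loss of $O(\alpha\log n)$. They also gave a single-pair gap example, which we adapt in Section 4.

Bansal, Cheriyan, Grout, and Ibrahimpur [4] obtained a constant ratio for covering *all* the cuts below one threshold. Nutov and Koren [19] reduced the constant to 4.542. Their arguments use uncrossing properties of that particular family. With unequal demands, restoration requires covering only some of the cuts below a threshold. Klein, Olver, and Yeoh [15] showed that the cutsets within a factor $1+1/40$ of the minimum are each contained in a union of at most eight cutsets from one laminar family. Our decomposition has a different form and applies for every factor.

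Adjiashvili, Stiller, and Zenklusen [2] introduced bulk-robust design, in which $s$ failure scenarios are listed explicitly. They approximated the spanning tree version within $O(\log n+\log s)$. For scenarios with at most $k$ edges, Adjiashvili [1] obtained the ratio $O(k^2)$ in planar graphs. Chekuri and Jain [9] obtained $\tilde O(k^2\log^2 n)$ for general graphs and general terminal pairs.

We borrow three ideas. Halving a solution repeatedly and charging each repair to one element is the quasi-uniform sampling method of Varadarajan [22], refined by Chan, Grant, Könemann, and Sharpe [7]. Studying small cuts through a packing of trees follows Karger [14]. The hierarchy in Appendix A is an elementary edge version of the unbreakable decompositions of Cygan, Lokshtanov, Pilipczuk, Pilipczuk, and Saurabh [10].

## 3. Mathematical formulation

Let $y_e$ be the number of spare facilities on edge $e$. By the max-flow min-cut theorem, a nonnegative integer vector $y$ is feasible exactly when

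$$b\,y(\delta(S)\setminus e)+\beta(\delta(S)\setminus e)\ge d_e\quad\text{for all cuts }S\text{ and all }e\in\delta(S)\cap\bar E. \tag{3.1}$$

Dividing by $b$ and rounding gives the *strengthened cutset capacity constraints* of [3]:

$$y(\delta(S)\setminus e)\ge \mathrm{Req}(S,e):=\max\left\{0,\left\lceil\frac{d_e-\beta(\delta(S)\setminus e)}{b}\right\rceil\right\}. \tag{3.2}$$

Note that $\mathrm{Req}(S,e)\le W$. Let $z_{LP}$ be the minimum of $c\cdot y$ over real $y\ge0$ satisfying (3.2), and let $z_{IP}$ be the minimum over integer $y$.

Put $u=\beta/b$. Every real solution $x\ge0$ of (3.2) satisfies

$$(x+u)(\delta(S))\ge1\quad\text{for all cuts }S. \tag{3.3}$$

To see this, choose a protected edge $e\in\delta(S)$. In the integrated system, add $\beta_e$ to both sides of (3.1) and use $d_e+\beta_e\ge b$. In the distinct system, use $\mathrm{Req}(S,e)\ge1$.

## 4. Limits of the relaxations

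**Proposition 4.1.** *In the integrated system, with every edge protected:*

*(i) for odd $b\ge3$, the relaxation given by (3.1) can have gap $b$ when $W=1$;*

*(ii) for even $W$ and $b\ge2W$, the relaxation given by (3.2) can have gap at least $W/4$, even after adding all inequalities valid for the integer solutions of the constraints of a single cutset.*

**Proof.** (i) Take a triangle with unit costs and all demands equal to $(b+1)/2$. Each edge has idle capacity $(b-1)/2$, so (3.1) reads $y_e\ge1/b$.

(ii) Take nodes $s,t,v_1,\dots,v_W$ and the following edges.

| Edge | Demand | Idle capacity | Cost |
|---|---|---|---|
| $sv_i$ | $1$ | $b-1$ | $W$ |
| $v_it$ | $2$ | $b-2$ | $1$ |
| $st$ | $Wb-3W/2$ | $3W/2$ | $W$ |

Edge $st$ has $W$ working links. Idle capacity alone restores every other edge.

Suppose $S$ consists of $s$ and $j$ of the nodes $v_i$. Then $\beta(\delta(S)\setminus st)=Wb-W-j$. Hence $\mathrm{Req}(S,st)$ equals 1 if $j>W/2$, and 0 otherwise. An integer solution therefore uses an edge of cost $W$ or at least $W/2$ of the edges $v_it$. It costs at least $W/2$.

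The vector with value $2/W$ on each edge $v_it$ costs 2. On a cutset with a positive requirement, it dominates the average of the $j$ unit vectors of the edges $v_it$ in that cutset. Each of these unit vectors satisfies all the constraints of the cutset. So the fractional vector lies in the integer hull of every single cutset. ■

Part (ii) covers the cardinality-$k$ and subset-$Q$ inequalities of [3].

## 5. Model preprocessing

We first buy a cheap set of edges that, together with the idle capacity, provides a reference weighting.

**Proposition 5.1.** *In polynomial time we can find $J\subseteq E$ such that $4(u+\mathbf 1_J)$ is a reference weighting and $c(J)\le4\,c\cdot x$ for every $x\ge0$ satisfying (3.3).*

**Proof.** Start with $J=E$ and scan the edges from most to least expensive. Delete an edge whenever every cut retains $(u+\mathbf 1_J)$-weight at least $1/4$ without it. Each retained edge $f$ has a witness cut $S_f$ with $u(\delta(S_f))<1/4$. When $f$ was scanned, it was the only edge of $J$ crossing $S_f$.

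Fix $\tau\ge0$, and suppose that $p\ge1$ retained edges cost more than $\tau$. Begin with the partition $\{N\}$. For each of these edges $f$ in turn, use $S_f$ to split the part containing both ends of $f$. Such a part exists because no other witness separates the ends of $f$.

We obtain $p+1$ parts. Every edge between two parts crosses a witness, and so costs more than $\tau$. These edges have total $u$-weight at most $p/4$. By (3.3), their total $(x+u)$-weight is at least $(p+1)/2$. Thus $x(\{e:c_e>\tau\})\ge p/4$. Integrating over $\tau$ completes the proof. ■

## 6. Polyhedral results

### 6.1. Decomposing small cuts

Given a linear order of $N$, let $k(S)$ be the number of consecutive pairs of nodes that $S$ separates.

**Theorem 6.1.** *There is an absolute constant $a$ with the following property. For every multigraph $(N,A)$, linear order of $N$ and integer $K\ge2$, there are families $\mathcal P(e,r)$ of subsets of $A$, for $e\in A$ and $r=1,2,\dots$, such that*

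*(i) every member of $\mathcal P(e,r)$ contains $e$, and $|\mathcal P(e,r)|\le K^{ar}$; and*

*(ii) if a cut $S$ has $k(S)+|\delta_A(S)|\le K$, then $\delta_A(S)$ is a disjoint union of sets $C_j\in\mathcal P(e_j,r_j)$ with $\sum_j r_j\le k(S)\log(2k(S))$.*

**Proof.** See Appendix A.

We call $C_j$ a *piece* with *center* $e_j$ and *rank* $r_j$. Given its own center, a piece takes $O(r_j\log K)$ bits to describe. The total over all the pieces of a cut is nearly linear in $k(S)$ and does not involve $n$.

### 6.2. The rounding theorem

For $\omega\ge1$ and $0<\varepsilon\le1/2$, define

$$\theta_\varepsilon(\omega)=\Gamma\,\varepsilon^{-2}\,\omega\log^2(2\omega/\varepsilon),$$

where $\Gamma$ is a sufficiently large absolute constant.

**Theorem 6.2.** *Let $G=(N,E)$ be any graph, let $w$ be a reference weighting, let $x,c\in\mathbb R^E_{\ge0}$, and let $0<\varepsilon\le1/2$. There is a nonnegative integer vector $y$ with $c\cdot y\le(1+\varepsilon)\,c\cdot x$ such that*

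$$y(\delta(S)\setminus F)\ge(1-\varepsilon)\,x(\delta(S)\setminus F) \tag{6.1}$$

*for every cut $S$ and every $F\subseteq E$ with $x(\delta(S)\setminus F)\ge\theta_\varepsilon(w(S)+|F|)$.*

*Given an explicit list of such pairs $(S,F)$, we can find a vector satisfying the cost bound and (6.1) for the listed pairs in expected time polynomial in the input size, $1/\varepsilon$ and $x(E)$.*

**Proof.** See Appendix A.

The vector $y$ may use several copies of an edge. For comparison, independent rounding with a union bound needs a threshold of order $\varepsilon^{-2}w(S)\log n$ when $F=\emptyset$.

**Corollary 6.3.** *Let $w$ be a reference weighting and let $\alpha\ge1$. Let $\mathcal F$ be any family of pairs $(S,F)$ with $w(S)+|F|\le\alpha$. Suppose that $x\ge0$ satisfies $x(\delta(S)\setminus F)\ge1$ on $\mathcal F$. Then some nonnegative integer vector $y$ satisfies $y(\delta(S)\setminus F)\ge\alpha$ on $\mathcal F$ and has cost $O(\alpha\log^2 2\alpha)\,c\cdot x$.*

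**Proof.** Apply Theorem 6.2 with $\varepsilon=1/2$ to the vector $\lceil\theta_{1/2}(\alpha)\rceil x$, and note that $\theta_{1/2}(\alpha)\ge2\alpha$. ■

Taking $F=\emptyset$ shows that covering any family of cuts within a factor $\alpha$ of the minimum cut of a connected weighted graph has gap $O(\alpha\log^2 2\alpha)$.

A factor $\alpha/2$ is necessary even to cover each cut once. For integer $\alpha$, take a star with $2\alpha$ leaves, unit weights and unit costs, and let the cuts be all sets of $\alpha$ leaves. The fractional cover $x=1/\alpha$ costs 2, while an integer cover needs $\alpha+1$ edges.

### 6.3. Strength of the strengthened cutset capacity constraints

**Theorem 6.4.** *Suppose that the protected edges connect all the nodes. In both the integrated and the distinct system,*

$$z_{IP}\le O(W\log^2 2W)\,z_{LP},$$

*where the implied constant is absolute.*

**Proof.** Let $x$ be an optimal fractional solution. Take $J$ from Proposition 5.1 and put $w=4(u+\mathbf 1_J)$. Install $W$ facilities on each edge of $J$, at cost at most $4Wz_{LP}$.

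Call a constraint $(S,e)$ *open* if $\mathrm{Req}(S,e)\ge1$ and $\delta(S)\setminus e$ contains no edge of $J$. All other constraints are now satisfied.

For an open constraint, $u(\delta(S)\setminus e)<d_e/b\le W$ and $u_e<1$. Hence

$$w(S)+1\le4(W+2)+1\le13W.$$

Moreover, (3.2) gives $x(\delta(S)\setminus e)\ge1$. Apply Corollary 6.3 with $\alpha=13W$ to the pairs $(S,\{e\})$ of the open constraints. The resulting vector $y$ has $y(\delta(S)\setminus e)\ge W\ge\mathrm{Req}(S,e)$ for each of them. Therefore $W\mathbf 1_J+y$ is feasible and has the stated cost. ■

By Proposition 4.1, this bound is tight for the integrated system up to the factor $\log^2 2W$. Without the rounding in (3.2), no bound in terms of $W$ is possible.

## 7. Solution procedures

### 7.1. Line restoration

All cuts within a factor $\alpha$ of the minimum cut of a connected weighted graph can be listed in time $n^{O(\alpha)}$ [17].

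**Theorem 7.1.** *If the protected edges connect all the nodes, a feasible installation of cost $O(W\log^2 2W)\,z_{LP}$ can be found in expected time $n^{O(W)}$ times a polynomial in the input size.*

**Proof.** Add the bounds $x_e\le W$, which do not change $z_{LP}$. To separate a point $x$, first test (3.3) by a minimum cut computation. If (3.3) holds, any violated constraint (3.2) has $(x+u)(\delta(S))<3W+1$. We can list and inspect all such cuts. The ellipsoid method therefore solves the linear program within the stated time.

Next compute $J$, and list the open constraints by enumerating the cuts with $w(S)\le13W$. Finally, apply the algorithm of Theorem 6.2 as in the proof of Theorem 6.4. ■

### 7.2. Listed failure scenarios

In the *bulk-robust spanning tree problem*, we are given edge sets $F_1,\dots,F_s$, each of size at most $k$. We seek a cheapest edge set that still connects all the nodes after any one $F_j$ is deleted.

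**Theorem 7.2.** *In any undirected graph, this problem has an $O(k\log^2 2k)$-approximation algorithm whose expected running time is $2^{O(k)}$ times a polynomial in the input size.*

**Proof.** Minimize $c\cdot x$ over $0\le x\le1$, subject to $x(\delta(S)\setminus F_j)\ge1$ for all $S$ and $j$. Separation is a minimum cut problem. Let $T$ be a minimum spanning tree. Both $c(T)$ and $c\cdot x$ are at most the optimum.

The tree $T$ meets $\delta(S)\setminus F_j$ unless $\delta_T(S)\subseteq F_j$. Up to complementation, each scenario has at most $2^k$ such cuts. With $w=\mathbf 1_T$, they satisfy $w(S)+|F_j|\le2k$. Apply Corollary 6.3 to these pairs, and return $T$ together with the support of $y$. ■

**Remark.** The ratio $k/2-1$ is NP-hard to achieve for fixed $k\ge5$. As in [1], we reduce from vertex cover in $k$-partite $k$-uniform hypergraphs, for which that hardness is known [11]. Join two nodes by $k$ internally disjoint paths of free edges, with one edge on path $i$ for each vertex of class $i$. Give each free edge a parallel edge of cost 1. For each hyperedge, let its $k$ free edges form a scenario. A set of unit-cost edges completes a feasible solution exactly when it is a vertex cover.

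## 8. Conclusions

When the protected edges connect all the nodes, the strengthened cutset capacity constraints remove both the network size and the facility capacity from the worst-case gap of line restoration. For the integrated system, that gap lies between $\Omega(W)$ and $O(W\log^2 2W)$. Further single-cutset inequalities cannot overcome the lower bound.

Our constants are large, and the results do not predict the small percentages observed in [3]. We do not know whether the squared logarithm can be removed, or whether the running time in Theorem 7.1 can be made polynomial in $W$. The gap without the connectivity assumption also remains open.

## A. Proofs

### Proof of Theorem 6.1

We may assume that $A\ne\emptyset$. Replace each node by consecutive *points*, one for each edge end at that node. The points form a set $V$ arranged on a line. The edges of $A$ become a perfect matching on $V$, and we call them *chords*. A *gap* joins two consecutive points.

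The gaps and chords form a connected graph of maximum degree at most 3. Let $\partial(X)$ be the number of gaps and chords with exactly one end in $X$. Call $S\subseteq V$ *small* if $\partial(S)\le K$. A cut as in (ii) becomes a small set with the same cut chords and at most $k(S)$ cut gaps. It therefore suffices to decompose the cut chords of small sets.

The plan is to give each chord a test: a set of gaps, an odd number of which are cut exactly when the chord is cut. We then group the cut gaps according to the tests they share.

**(1) Claim.** *There is a laminar family $\mathcal X$ of connected sets, containing $V$ and all singletons, with $\partial(X)\le2K$ for all $X\in\mathcal X$ and with the following property. For every nonsingleton $X\in\mathcal X$ and every small $S$, one of $S$ and $V\setminus S$ meets at most $5K$ children of $X$.*

We work downward from $V$. Given a nonsingleton $X$, partition it into the least possible number $p\ge2$ of connected sets with $\partial\le2K$. The singletons form such a partition, since $3\le2K$. The parts are the children of $X$.

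Let $S$ be small. We may assume that it splits $X$. Since

$$\partial(X\cap S)+\partial(X\setminus S)\le\partial(X)+2K\le4K,$$

one of these two sets, say $U_0$, has $\partial(U_0)\le2K$. The children are connected, so $S$ splits at most $K$ of them. Suppose $U_0$ contains $q\ge1$ whole children. It suffices to show that $q\le4K$.

Start with $U=U_0$. While some child $Y$ has $\partial(Y\setminus U)>\partial(Y)$, replace $U$ by $U\setminus Y$. The cut inequality

$$\partial(Y\setminus U)+\partial(U\setminus Y)\le\partial(Y)+\partial(U)$$

shows that each replacement lowers $\partial(U)$. A child contained in $U$ is never selected. At the end, $U$ still contains the $q$ children, $\partial(U)\le2K$, and $\partial(Y\setminus U)\le2K$ for every child $Y$.

Partition $X$ into the components of $U$ and the components of the sets $Y\setminus U$. There are at least two parts, and each has $\partial\le2K$. We count them.

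- The set $U$ has at most $\partial(U)\le2K$ components.
- The children split by $U$ contribute at most $2K$ components, since each such component has an edge to $U$.
- At most $p-q$ children are disjoint from $U$.

By minimality, $p\le p-q+4K$. This proves the claim.

For each $X$ and small $S$, fix a side that meets at most $5K$ children. We call it the *minority side* at $X$.

**Construction of the tests.** An *arc* of $X$ is a maximal set of consecutive points in $X$. Each $X\in\mathcal X$ has at most $K+1$ arcs.

We process the members of $\mathcal X$ one at a time, each after its children. Processing $X$ *removes* certain chords with both ends in $X$. The order of removal, with ties broken arbitrarily, is a linear order $<$ on $A$.

The *marks* of $X$ are the end points of its arcs, together with the points of $X$ whose chords remain after $X$ is processed. The *inputs* of $X$ are the marks of its children. Every mark of a nonsingleton $X$ is an input of $X$. A point of $X$ that is not a mark of $X$ is not a mark of any larger member.

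We maintain the property that every member has at most $3K^3$ marks. Singletons need no processing. Set

$$B=15K^4,\qquad M=(K+1)B+1,\qquad P=4K+2(K+1)(2B+M).$$

By Claim (1), at most $B$ inputs of $X$ lie on its minority side.

A chord $e=vv'$ removed at $X$ receives *proxies* $\hat v$ and $\hat v'$, which lie in the same arcs of $X$ as $v$ and $v'$ respectively. The proxies depend on an *index* $(i,j)\in\{1,\dots,K+1\}\times\{1,\dots,M\}$. The order of removal does not.

*Phase 1.* Call an input *deep* if its arc contains at least $B$ inputs before it and at least $B$ after it. *Freeze* the inputs that are not deep, and those whose chords leave $X$. Then apply the following rules until neither changes anything.

- If one end of a remaining chord inside $X$ is frozen, freeze the other end.
- If an arc has fewer than $M$ unfrozen inputs, freeze them all.

Initially at most $2B(K+1)+2K$ inputs are frozen. The second rule adds at most $M$ per arc, and the first rule at most doubles the total. Thus at most $P$ inputs are frozen.

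In each arc, divide the unfrozen inputs, in their order on the line, into *blocks* of between $M$ and $2M$ points. Remove every remaining chord whose ends are unfrozen inputs. The proxy of each end is the $j$th point of its block.

*Phase 2.* The points of $X$ with remaining chords are now all frozen. Remove each remaining chord $vv'$ with both ends in one arc, and set $\hat v=\hat v'=v$.

Next, while two different arcs are joined by at least $K+1$ remaining chords, choose $K+1$ of them. Write them as $v_1v_1',\dots,v_{K+1}v_{K+1}'$, with all the points $v_h$ in the same arc. Remove these chords, and give each the proxies $v_i$ and $v_i'$.

After Phase 2, at most $K$ chords join any two arcs. The number of marks is therefore at most

$$K^2(K+1)+2K+2(K+1)\le3K^3.$$

The root $V$ has a single arc, so every chord is eventually removed.

Let $[v,\hat v]$ denote the set of gaps between $v$ and $\hat v$. The *test* of $e=vv'$ is the symmetric difference

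$$Z_e=[v,\hat v]\,\triangle\,[v',\hat v'].$$

If $e$ is removed at $X$, every gap of $Z_e$ has both ends in $X$.

**(2) Claim.** *For each small $S$, with set $D$ of cut gaps, there is an index such that every chord $e$ is cut by $S$ if and only if $|Z_e\cap D|$ is odd.*

It suffices to find an index for which the two proxies of every chord lie on the same side of $S$.

In Phase 2, a value of $i$ fails only if some chord $v_iv_i'$ is cut. Each cut chord excludes at most one value. Hence one of the $K+1$ values works at every $X$.

For Phase 1, call an unfrozen input of $X$ a *spoiler* at $X$ if it lies on the minority side at $X$. If neither proxy is a spoiler, both lie on the other side. A point is an unfrozen input at most once, because afterwards it is no longer a mark. Thus each spoiler excludes at most one value of $j$.

Divide the line into maximal *runs* of consecutive points on the same side of $S$. There are at most $K+1$ runs. Suppose a run $I$ contains a spoiler at $X$. The spoiler is deep, and the minority side has at most $B$ inputs. Its arc therefore contains points of the other side both before and after it. Consequently $I\subseteq X$, and $I$ contains at most $B$ inputs of $X$.

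The members at which $I$ contains a spoiler thus form a chain. All spoilers in $I$ are inputs of the smallest member of this chain. So $I$ contains at most $B$ spoilers in total. At most $(K+1)B<M$ values of $j$ are excluded, which proves the claim.

Now fix an index. For a set $R$ of gaps, define

$$\mathrm{Out}(R)=\{f\in A:|Z_f\cap R|\text{ is odd}\},\qquad \mathrm{Out}_e(R)=\{f\in\mathrm{Out}(R):f\ge e\}.$$

Join two gaps of $R$ if both lie in a test $Z_f$ with $f\le e$. Call $R$ an *$e$-cluster* if the resulting graph on $R$ is connected and $R$ meets $Z_e$.

**(3) Claim.** *There is a number $\Delta=K^{O(1)}$ such that, for each chord $e$ and each $t\le K$, the $e$-clusters $R$ of size $t$ give at most $\Delta^t$ different sets $\mathrm{Out}_e(R)$.*

Let $e$ be removed at $X$. Each chord $f\le e$ is removed at a member that is contained in $X$ or disjoint from $X$. By connectivity, every $e$-cluster lies inside $X$.

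Divide the arcs of $X$ into *segments*. If $e$ is removed in Phase 1, a segment consists of the gaps between two successive inputs of an arc. If $e$ is removed in Phase 2, use successive frozen inputs instead.

No end or proxy of a chord $f\ge e$ lies strictly inside a segment. For chords removed at $X$, this follows from the construction. For later chords, any end or proxy in $X$ is a mark of $X$, and so is a frozen input. Hence all gaps in one segment belong to the same tests $Z_f$ with $f\ge e$. It follows that $\mathrm{Out}_e(R)$ is determined by a list of the $t$ segments that contain the gaps of $R$.

In Phase 2 there are at most $P$ segments, and so at most $P^t$ lists.

In Phase 1, call two segments *near* if they are equal, or lie in the same child of $X$, or lie in the test of one chord removed in Phase 1 at $X$. We have the following bounds.

- A child contains at most $3K^3$ segments. Every gap inside the child lies in one of them, because the ends of its arcs are inputs.
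- A block spans at most $2M+P$ segments, so a Phase 1 test contains at most $2(2M+P)$ segments.
- A segment lies in the span of at most one block, so it lies in at most $2M$ Phase 1 tests at $X$.

Each segment is therefore near at most $\Delta_0=1+3K^3+4M(2M+P)$ segments.

List the gaps of $R$ so that the first lies in $Z_e$ and each later gap is joined to an earlier one. Joined gaps lie in near segments. There are at most $\Delta_0$ choices for the first segment and at most $K\Delta_0$ for each later one. The claim holds with $\Delta=K\Delta_0\ge P$.

**Construction of the pieces.** Let $S$ be small, with a set $D$ of $k\ge1$ cut gaps. Fix an index from Claim (2). Begin with $k$ *groups*, each containing one gap of $D$ and having its own name. Scan the chords in increasing order.

At chord $e$, merge all the groups $R$ with $e\in\mathrm{Out}(R)$, if there are any. The merged group keeps the name of a largest participant, and the other participants are *absorbed*. By Claim (2), $e$ is cut exactly when the number of participants is odd. Equivalently, $e$ lies in $\mathrm{Out}$ of the merged group. In that case, assign $e$ to the name of the merged group.

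Every participant meets $Z_e$. By induction, the merged group is an $e$-cluster. So is the union of the absorbed groups, if there are any.

The chords assigned to one name form a piece; we discard empty pieces. The center of a piece is its first chord. Its rank is the size of the last group bearing its name. The pieces partition the cut chords.

Whenever the group containing a gap is absorbed, the size of that gap's group at least doubles. The absorbed names therefore have total rank at most $k\log k$. The surviving names have total rank at most $k$. This proves the rank bound in (ii).

Define $\mathcal P(e,r)$ to be the family of all pieces with center $e$ and rank $r$ that arise from small sets in this way.

**(4) Claim.** $|\mathcal P(e,r)|\le K^{ar}$ *for an absolute constant $a$.*

Consider such a piece. Let $f_0=e$, and let $R_0$ be its group just after $e$ is scanned. Let $f_1<\dots<f_q$ be the later chords at which its name absorbs other groups. Let $R_h$ be the union of the groups absorbed at $f_h$. Each $R_h$ is an $f_h$-cluster, and $\sum_{h=0}^q|R_h|=r\le K$.

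From just after the merge at $f_h$ until its next merge with another group, the name receives exactly the chords of

$$O_h=\mathrm{Out}_{f_h}(R_0\cup\dots\cup R_h).$$

All the chords it receives are cut, so there are at most $K$ of them. Its next merge, if any, also occurs at a chord of $O_h$. Hence, for $h<q$, the chord $f_{h+1}$ is among the first $K+1$ chords of $O_h$ after $f_h$. For $h=q$, the name receives an initial part of $O_q$ with at most $K$ chords.

Since $\mathrm{Out}$ turns disjoint unions into symmetric differences, $O_h$ is determined by $f_h$ and the sets $\mathrm{Out}_{f_g}(R_g)$ for $g\le h$. We can therefore reconstruct the piece from $e$, one merge at a time, using the following data:

- the index, with $(K+1)M$ choices;
- the sizes $|R_0|,\dots,|R_q|$, with at most $2^r$ choices;
- each set $\mathrm{Out}_{f_h}(R_h)$, with at most $\Delta^{|R_h|}$ choices by Claim (3);
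- the $q+1\le r$ stopping positions, with at most $K+1$ choices each.

Thus $|\mathcal P(e,r)|\le(K+1)M\,\bigl(2(K+1)\Delta\bigr)^r\le K^{ar}$. ■

### Proof of Theorem 6.2

We use the following consequence of the tree packing theorem of Nash-Williams [18] and Tutte [21]. For every reference weighting $w$, there is a random spanning tree on $N$ that contains each node pair with probability at most twice its weight.

Write $\kappa(S)=w(S)\log(2w(S))$ and $\gamma=\sqrt{32(a+5)}$.

**(1) Claim.** *Let $A$ be a multiset of edges and let $L\ge4$. Let $\mathcal S$ be a family of cuts with $m(S):=|\delta_A(S)|\ge\max\{L,8w(S)\}$. There is a random multiset $A'$ with $\mathbb E\,c(A')\le(1/2+1/L)\,c(A)$ that always satisfies*

$$|\delta_{A'}(S)|\ge\frac{m(S)}2-\gamma\sqrt{m(S)\,\kappa(S)\ln m(S)}\quad\text{for all }S\in\mathcal S. \tag{A.1}$$

Treat the copies in $A$ as distinct edges. Form $A^\circ$ by keeping each one independently with probability $1/2$. Call $S\in\mathcal S$ *deficient* if $A^\circ$ violates (A.1) at $S$. The *scale* of $S$ is the power of two $K$ with $2m(S)\le K<4m(S)$.

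For each scale $K$, let $z^K$ solve

$$\min\{c\cdot z:\ z\in\mathbb R^A_{\ge0},\ z(\delta_A(S))\ge1\text{ for every deficient }S\text{ of scale }K\}. \tag{A.2}$$

Add to $A^\circ$ exactly $K$ copies of each edge with $z^K_e\ge1/K$. Let $A'$ be the result after all scales are treated. Every deficient cut of scale $K$ contains such an edge, so (A.1) holds. The additions at scale $K$ cost at most $K^2c\cdot z^K$.

To bound this cost, we exhibit a cheap solution of (A.2). For each tree $T$ in the distribution above, list the nodes in depth-first preorder. Fix the families of Theorem 6.1 for this order, the multiset $A$ and the scale $K$. These families do not depend on $A^\circ$.

Call $C\in\mathcal P(e,r)$ *bad* if

$$|C\cap A^\circ|<\frac{|C|}2-\sqrt{\tfrac12(a+5)\,|C|\,r\ln K}.$$

By Hoeffding's inequality, this event has probability at most $K^{-(a+5)r}$. For fixed $T$ and $e$, the probability that $e$ is the center of a bad piece is therefore at most $\sum_{r\ge1}K^{-5r}\le2K^{-5}$. Given $A^\circ$, define

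$$z_e=2\Pr_T[e\text{ is the center of a bad piece for }T].$$

Then $\mathbb E\,z_e\le4K^{-5}$.

We check that $z$ is feasible for (A.2). Let $S$ be deficient of scale $K$, and write $m=m(S)$. By Markov's inequality, $|\delta_T(S)|\le4w(S)$ with probability at least $1/2$. Fix such a tree.

A depth-first traversal uses each tree edge twice, so $k(S)\le8w(S)$. Hence $k(S)+m\le2m\le K$. Theorem 6.1 partitions $\delta_A(S)$ into pieces of total rank at most

$$8w(S)\log(16w(S))\le32\kappa(S).$$

If none of these pieces were bad, the Cauchy–Schwarz inequality and $\ln K\le2\ln m$ would give

$$|\delta_{A^\circ}(S)|\ge\frac m2-\sqrt{\tfrac12(a+5)\,m\cdot32\kappa(S)\ln K}\ \ge\ \frac m2-\gamma\sqrt{m\,\kappa(S)\ln m}.$$

This contradicts deficiency. So some edge of $\delta_A(S)$ is the center of a bad piece for $T$. Averaging over $T$ gives $z(\delta_A(S))\ge1$.

The expected cost of the additions at scale $K$ is thus at most $4K^{-3}c(A)$. Every scale is a power of two that is at least $2L$, so these costs sum to at most $c(A)/L$. This proves the claim. Note that the algorithm only samples and solves (A.2). The trees and pieces appear only in the analysis.

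**(2) Claim.** *The theorem holds for the pairs with $F=\emptyset$.*

Call $S$ *heavy* if $x(\delta(S))\ge\theta_\varepsilon(w(S))$. Let $h\ge1$ be the least integer with $2^h\ge|E|$. Let $A_h$ contain $\lfloor2^hx_e\rfloor$ copies of each edge $e$.

For $i=h,\dots,1$, obtain $A_{i-1}$ from $A_i$ by applying Claim (1) to the heavy cuts, with $L_i=2^{i-1}\Gamma\varepsilon^{-2}$. Let $y$ be the multiplicity vector of $A_0$. We verify the hypothesis of Claim (1) along the way.

Fix a heavy cut $S$. Write $\theta=\theta_\varepsilon(w(S))$ and $\ell=\log(2w(S)/\varepsilon)\ge2$. Since $\ln\theta\le(\ln\Gamma+4)\ell$ and $\kappa(S)\le w(S)\ell$, we have

$$\frac{\kappa(S)\ln\theta}{\theta}\le\varepsilon^2\,\frac{\ln\Gamma+4}{\Gamma}.$$

Define

$$\eta_i=2\gamma\sqrt{\frac{i}{2^{i-1}}\cdot\frac{\kappa(S)\ln\theta}{\theta}}.$$

The series $\sum_i\sqrt{i/2^{i-1}}$ converges. Hence $\sum_{i\ge1}\eta_i\le\varepsilon/2$ for a sufficiently large absolute constant $\Gamma$.

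We show by downward induction that

$$m_i:=|\delta_{A_i}(S)|\ge2^i\Bigl(1-\frac\varepsilon2-\sum_{j=i+1}^h\eta_j\Bigr)x(\delta(S)). \tag{A.3}$$

For $i=h$, this follows from $m_h\ge2^h(x(\delta(S))-1)$ and $\theta\ge2/\varepsilon$.

Suppose (A.3) holds for some $i\ge1$. Then $m_i\ge2^{i-1}\theta\ge\max\{L_i,8w(S)\}$, so Claim (1) applies. The function $(\ln m)/m$ decreases for $m\ge3$, and $\ln(2^{i-1}\theta)\le i\ln\theta$. Therefore (A.1) gives $m_{i-1}\ge\frac12(1-\eta_i)m_i$. This implies (A.3) for $i-1$. At $i=0$ we obtain $y(\delta(S))\ge(1-\varepsilon)x(\delta(S))$.

For the cost,

$$\mathbb E\,c\cdot y\le c\cdot x\prod_{i=1}^h(1+2/L_i)\le e^{4\varepsilon^2/\Gamma}\,c\cdot x\le(1+\varepsilon/2)\,c\cdot x.$$

By Markov's inequality, an expected $O(1/\varepsilon)$ independent trials produce a vector of cost at most $(1+\varepsilon)\,c\cdot x$.

For the algorithmic statement, use only the listed cuts. After each step, also truncate every multiplicity in $A_i$ at $2^i\lceil x(E)\rceil$. Truncation preserves (A.3) and cannot increase the cost. All the multisets and linear programs then have size polynomial in the input size and $x(E)$.

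**(3) Claim.** *The general case reduces to $F=\emptyset$.*

For each edge $f=vv'$, create a new node $v_f$ and move the end of $f$ from $v$ to $v_f$. Give the pair $vv_f$ reference weight 1. The extended weighting is still a reference weighting, since every cut either splits $N$ or separates some $v_f$ from its node $v$.

Given $(S,F)$, extend $S$ to a cut $S'$ as follows. Place $v_f$ on the side of $v'$ if $f\in F$, and on the side of $v$ otherwise. The cutset of $S'$ is exactly $\delta(S)\setminus F$, and its reference weight is at most $w(S)+|F|$. Since $\theta_\varepsilon$ is increasing, Claim (2) in the extended graph gives (6.1). ■
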